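# On the Price of Privacy in Stochastic Convex Optimization with Power-law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Differentially Private Stochastic Convex Optimization (DP-SCO) on data with power-law tails. Let $\tau=\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}$ be the optimal rate for bounded gradients. When the privacy term dominates, a bounded $k$-th moment gives only $\tau^{1-1/k}$, and this loss is usually taken to be the price of heavy tails. We show that power-law data do not pay this price.

First, we determine the minimax excess risk, up to logarithmic factors, for a general family of convex tail models. It equals a modulus of continuity for extrapolating the clipping bias. Second, if the tail is a sum of finitely many power laws with unknown indices, up to a remainder of order $K$, then the minimax rate is $\tilde\Theta(\tau^{1-1/K})$, whatever the leading index $k>1$. For regression with Pareto, Student, log-logistic or stable noise, this gives $\tilde O(\tau^{1-\eta})$ for every $\eta>0$, even when the variance is infinite. Third, for arbitrary signed superpositions of power laws with indices at least $k$, the minimax rate is $\tilde\Theta(\tau^{\gamma})$, where
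$$\gamma=\frac2\pi\arccos\frac{\sin(\pi/2K)}{\sin(\pi k/2K)} .$$
For strongly convex risks, all these rates are squared.

## 1 Introduction

In DP-SCO, a learner receives $n$ samples and must minimize a convex population risk over a subset of $\mathbb R^d$ under $(\epsilon,\delta)$-differential privacy. With bounded gradients, the optimal excess risk is, up to logarithms,
$$\tau=\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}$$
(Bassily et al., 2014; 2019).

Wang, Xiao, Devadas and Xu (2020) began the study of DP-SCO on heavy-tailed data. Their motivation included the power laws that Mandelbrot (1963) and Fama (1963) observed in asset prices, and they modelled such data by a moment bound on the gradient. Later work settled the moment model. With $k\ge2$ moments, the optimal rate is $\frac1{\sqrt n}+(\frac{\sqrt d}{n\epsilon})^{1-1/k}$ up to logarithms (Kamath et al., 2022; Lowy and Razaviyayn, 2023; Asi et al., 2024).

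The lower bounds behind this rate do not use power laws. They place a rare mass at a radius where no private algorithm can measure it. In a power law, the mass beyond a threshold is tied to the mass below it. On the other hand, clipping does incur the error $(\frac{\sqrt d}{n\epsilon})^{1-1/k}$ on a Pareto law of index $k$ (Proposition 2). The known results therefore do not say whether the loss comes from the data or from the algorithms. **What is the true cost of privacy on power-law data, and which algorithms attain it?**

Our contributions are as follows.

1. We describe a tail by its *bias curve*, the bias of clipping as a function of the threshold. For every convex model of such curves (Definition 4), we prove that the minimax excess risk is $\tilde\Theta(\tau+\omega(\tau))$, where $\omega$ is a one-dimensional modulus of continuity.

2. We consider bias curves that are sums of $N$ powers with unknown indices, up to a remainder of order $K$. The minimax rate is $\tilde\Theta(\tau^{1-1/K})$, and the leading tail index does not enter the exponent. The standard power-law families admit such an expansion for every $K$ (Proposition 1), so on them privacy costs almost the same as on bounded data.

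3. We allow a continuum of indices, as arises when the tail index varies across the population. The optimal exponent is
$$\gamma(k,K)=\frac2\pi\arccos\frac{\sin(\pi/2K)}{\sin(\pi k/2K)}. \tag{1}$$
It equals $1-1/k$ at $K=k$, increases strictly with $K$, and tends to $\frac2\pi\arccos\frac1k$. For $k=2$ it rises from $1/2$ to $2/3$.

4. Our estimators combine several clipping thresholds with weights of both signs. This rules out the usual stability analysis, so we give a gradient method that does not need it. It requires neither smoothness nor convexity of the individual losses.

Theorem 6 collects the rates. All proofs are in the Appendix.

## 2 Related Work

Apart from the papers above, the moment model has been studied under pure privacy (Lowy, 2026a) and user-level privacy (Lowy, 2026b). Its lower bounds descend from the rare-outlier construction of Barber and Duchi (2014). Clipping bias can be removed for symmetric laws (Kamath et al., 2023) and reduced for certain count distributions (Liu et al., 2023). We know of no earlier private minimax rates that exploit power-law structure.

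Without privacy, tail expansions with a remainder go back at least to Hall (1982), and Peng (2001) estimates a mean by fitting a Pareto tail. Algorithm 1 adapts the norm-constrained vector extrapolation of Scieur et al. (2016), with the clipping threshold in place of the iteration counter.

Describing minimax rates by a modulus is the method of Donoho and Liu (1991). Rohde and Steinberger (2020) use it for scalar functionals under local privacy, and Polyanskiy and Wu (2019) compute such moduli by complex analysis. Harmonic measure is known to govern the stability of analytic continuation (Trefethen, 2020). Brown and Grabovsky (2024) obtain an arcsine exponent, akin to our limit $K\to\infty$, for extrapolating completely monotone functions.

Our gradient method combines three known tools: the projection mechanism (Nikolov et al., 2013), generalization from privacy (Dwork et al., 2015a), and randomized multilevel debiasing (Blanchet and Glynn, 2015). Ghazi et al. (2024) combined the first and third for sparse gradients. Our lower bound uses the fingerprinting identity of Dwork et al. (2015b).

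## 3 Preliminaries

**Definition 1 (Differential Privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record.

**Definition 2 (DP-SCO).** The input is $n$ i.i.d. records from an unknown law $\mathcal D$. The population risk is $L(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$. The *excess risk* of a DP algorithm with output $\hat w\in\mathcal W$ is $\mathbb E L(\hat w)-\min_{\mathcal W}L$, where the expectation is over the data and the algorithm.

Throughout, $\epsilon\le1$, $0<\delta\le1/n$ and $\tau\le1/2$. Norms are Euclidean, and $\Pi_Z$ is the projection onto $Z$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$ and $\log\frac1\delta$. Constants $c,C$ may depend on the parameters $k,K,N$ below, but never on $n,d,\epsilon,\delta$.

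**Assumption 1.** The set $\mathcal W$ is convex and compact with diameter $\Delta$, and $L$ is convex. For every $w\in\mathcal W$, the vector $\nabla\ell(w,x)$ is integrable and its mean, denoted $\nabla L(w)$, is a subgradient of $L$ at $w$.

We call $L$ *$\alpha$-strongly convex* if $L(w')\ge L(w)+\langle\nabla L(w),w'-w\rangle+\frac\alpha2\|w'-w\|^2$ on $\mathcal W$.

**Definition 3 (Bias curve).** Let $[g]_r=g\min\{1,r/\|g\|\}$. The bias curve of a random vector $g$ is $B_g(r)=\mathbb E(g-[g]_r)$. It is $1$-Lipschitz in $r$.

**Definition 4 (Tail model).** A tail model of order $k>1$ is a nonempty set $\mathcal B$ of $1$-Lipschitz functions $b:[1,\infty)\to\mathbb R$ with the following properties.

1. $\mathcal B$ is convex, symmetric ($\mathcal B=-\mathcal B$), and closed under pointwise limits.
2. If $b\in\mathcal B$ and $s\ge1$, then $r\mapsto b(sr)/s$ is in $\mathcal B$. That is, the data may be scaled down.
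3. $|b(r)|\le2r^{1-k}$ for all $b\in\mathcal B$.

Its *modulus* is
$$\omega(\tau)=\sup\{b(1):\ b\in\mathcal B,\ |b(r)-b(1)|\le\tau r\ \text{ for all } r\ge1\}.$$

The mean clipped at $r$ can be estimated privately with error about $\tau r$. So $\omega(\tau)$ is the largest bias that cannot be detected by varying the threshold.

**Definition 5 (Power-law model).** For $1<k\le K<\infty$, let $\mathcal P_{k,K}$ consist of the $1$-Lipschitz functions $b$ such that
$$\Big|b(r)-\int r^{1-a}\,\nu(da)\Big|\le r^{1-K}\qquad(r\ge1)$$
for some signed measure $\nu$ on $[k,K]$ of total variation at most $1$.

This is a tail model; closedness follows from weak compactness of the set of measures $\nu$. A Pareto tail of index $a$ has bias curve $r^{1-a}/(a-1)$, which explains the form of the integrand.

**Assumption 2.** There are a known scale $G$ and a known tail model $\mathcal B$ such that, for all $w\in\mathcal W$ and all unit vectors $u$, the vector $g=\nabla\ell(w,x)/G$ satisfies $\langle u,B_g(\cdot)\rangle\in\mathcal B$.

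**Assumption 3.** There are known $G$, $N\ge1$ and $1<k\le K$ such that, for all $w\in\mathcal W$, the vector $g=\nabla\ell(w,x)/G$ satisfies
$$\Big\|B_g(r)-\sum_{j=1}^Nc_jr^{1-a_j}\Big\|\le r^{1-K}\qquad(r\ge1).$$
Here $a_j\in[k,K]$ and $c_j\in\mathbb R^d$ are unknown and may depend on $w$, and $\sum_j\|c_j\|\le1$.

Assumption 3 implies Assumption 2 with $\mathcal B=\mathcal P_{k,K}$. Both imply $\|\nabla L(w)\|\le3G$, since $\mathbb Eg=\mathbb E[g]_1+B_g(1)$. The moment bound $\mathbb E\|\nabla\ell(w,x)\|^k\le G^k$ implies Assumption 2 with $\mathcal P_{k,k}$. The next proposition shows when $K$ can be taken larger than $k$.

**Proposition 1.** Let $g=(e-u)v$, where $e,u$ are random scalars, $v$ is a random vector, and $\mathbb E(\|v\|(1+|u|))^K\le M$. Suppose that, conditionally on a $\sigma$-field that determines $(u,v)$,
$$\Big|\mathbb P(\pm e>t)-\sum_{j=1}^{N_0}c_j^\pm t^{-a_j}\Big|\le Mt^{-K}\qquad(t\ge1), \tag{2}$$
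with $\sum_j|c_j^\pm|\le M$ and $a_j\in[k,K]$. The $c_j^\pm$ and $a_j$ may be random. Then $g/G$ satisfies the condition in Assumption 2 with $\mathcal P_{k,K}$, for some $G=G(k,K,M)$. If the $a_j$ are deterministic, it satisfies the condition in Assumption 3 with $N\le N_0K$.

Expansion (2) holds for every $K$ for the Pareto, Lomax, log-logistic, Fréchet, inverse gamma and Student laws of tail index above $1$, by expanding their tails in series. It also holds for stable laws of index in $(1,2)$ (Zolotarev, 1986, Section 2.5). Shifts are absorbed into $u$. For the squared loss $\frac12(\langle w,x\rangle-y)^2$, this covers two basic settings.

- **Power-law noise.** Let $y=\langle w^\circ,x\rangle+e$, where $x$ has $2K$ moments. Take $u=\langle w-w^\circ,x\rangle$ and $v=-x$. The noise may be skewed and may depend on $x$. If its tail index also depends on $x$, we obtain a continuum of indices.
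- **Common volatility.** Let $(x,y)=V\cdot(x',y')$, where $V$ is an independent scalar and $(x',y')$ has $2K$ moments, as in the multivariate Student law. Take $e=V^2$, $u=0$ and $v=(\langle w,x'\rangle-y')x'$.

## 4 Extrapolation based estimators

Hard clipping and the soft truncation of Wang et al. (2020) never enlarge a gradient. No estimator of this kind benefits from a power law.

**Proposition 2.** Let $g=Z\mathbf e_1$ with $\mathbb P(Z>t)=t^{-k}$ for $t\ge1$. Suppose that $\|\psi(g)\|\le\min\{\|g\|,R\}$ and $\sigma\ge\frac R{n\epsilon}$. Then $\frac1n\sum_i\psi(g_i)+\mathcal N(0,\sigma^2I_d)$ estimates $\mathbb Eg$ with root mean squared error $\Omega((\frac{\sqrt d}{n\epsilon})^{1-1/k})$.

We instead estimate the mean of a bounded statistic, and infer from it the contribution of the tail.

**Definition 6.** Let $q$ map $\mathbb R^d$ into the unit ball of $\mathbb R^{d'}$, where $d'\ge d$. Let $\Phi:\mathbb R^{d'}\to\mathbb R^d$ and $\Lambda\ge1$. The pair $(q,\Phi)$ is a *$(\beta,\Lambda)$-extrapolator* for $g$ if
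$$\|\Phi(y)-\mathbb Eg\|\le\beta+\Lambda\|y-\mathbb Eq(g)\|\qquad\text{for all }y.$$

Section 5 turns an extrapolator with $d'=O(d)$ into an algorithm with excess risk $\tilde O(\beta+\Lambda\tau)$. For a tail model, a linear combination of clipped gradients suffices.

**Theorem 1.** For every tail model $\mathcal B$, there is an extrapolator with $d'=d$ and $\beta+\Lambda\tau\le2\tau+2\omega(\tau)$ that is valid for all $g$ in Assumption 2.

Assumption 3 does not define a convex model, because the indices are unknown. Here we learn the weights from the noisy clipped means.

> **Algorithm 1: Extrapolation with unknown indices**
>
> Let $r_i=\tau^{-1/K}3^{i/(k-1)}$ for $0\le i\le2N$. Put $R=r_{2N}\sqrt{2N+1}$ and $q(g)=([g]_{r_0},\dots,[g]_{r_{2N}})/R$.
>
> **Input:** an estimate $y$ of $\mathbb Eq(g)$, written as $Ry=(y_0,\dots,y_{2N})$.
>
> 1. Over $\pi\in\mathbb R^{N+1}$ with $\sum_i\pi_i=1$ and $\|\pi\|_1\le2^N$, minimize the convex function $\max_{1\le l\le N}\big\|\sum_{i=0}^N\pi_i(y_{i+l}-y_i)\big\|$.
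> 2. Return $\Phi(y)=\sum_{i=0}^N\pi_iy_i$.

**Theorem 2.** Algorithm 1 is an extrapolator for all $g$ in Assumption 3, with $d'=(2N+1)d$ and $\beta+\Lambda\tau\le C\tau^{1-1/K}$.

With a continuum of indices, the powers can no longer be cancelled exactly. Extrapolation becomes a problem of analytic continuation in the index.

**Theorem 3.** Let $\gamma=\gamma(k,K)$ be as in (1). The modulus of $\mathcal P_{k,K}$ satisfies
$$c\,\tau^\gamma\le\tau+\omega(\tau)\le C\tau^\gamma\log\tfrac1\tau .$$
Moreover, the explicit weights (5) in the Appendix give an extrapolator with $d'=d$ and $\beta+\Lambda\tau\le C\tau^\gamma\log\frac1\tau$.

**Remark 1.** Start a planar Brownian motion at the point $1$. Then $\gamma(k,K)$ is the probability that it reaches the imaginary axis before it meets the segment $[k,K]$ or the line $\operatorname{Re}s=K$. A moment bound corresponds to the larger obstacle $\operatorname{Re}s=k$, for which the gambler's ruin formula gives $1-1/k$. Finitely many indices correspond to finitely many points. Brownian motion never hits these, which matches the exponent $1-1/K$ in Theorem 2.

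## 5 Gradient descent based method

An extrapolated gradient need not be the gradient of any convex sample loss, so stability arguments are unavailable. Using fresh data at every step would lose a polynomial factor. We therefore reuse data through the following mechanism. A small fresh batch gives a very noisy estimate, and a reused sample removes most of that noise by a projection.

> **Algorithm 2: Private means for adaptive queries**
>
> **Input:** $2m$ records and a capacity $Q\le m$.
>
> 1. Keep $x_1,\dots,x_m$ as a reference sample. From the other records, form $Q$ disjoint batches of size $s=\lfloor m/Q\rfloor$.
> 2. Set $\rho=\frac{\epsilon^2}{9\log(1/\delta)}$, $\sigma_1^2=\frac2{\rho s^2}$ and $\sigma_2^2=\frac{2e^{2\epsilon}Q}{\rho m^2}$.
> 3. Given a query $h$ with values in the unit ball of $\mathbb R^{d'}$, let $u$ be the average of $h$ over the next unused batch plus $\mathcal N(0,\sigma_1^2I)$.
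> 4. Let $Z=\{\frac1m\sum_ip_ih(x_i):p_i\in[e^{-\epsilon},e^\epsilon]\}$. Answer $y=\Pi_Z(u)+\mathcal N(0,\sigma_2^2I)$.

**Lemma 1.** Run copies of Algorithm 2 on disjoint parts of the dataset. Fix the order in which they are called, respecting their capacities, and let each query depend on the earlier answers. Then the sequence of answers is $(\epsilon,\delta)$-DP. For i.i.d. data, the answer $y$ of a copy with parameters $m,Q$ to any one of these queries $h$ satisfies
$$\mathbb E\|y-\mathbb E_{x\sim\mathcal D}h(x)\|^2\le CQ\log\tfrac1\delta\,\Big(\frac1m+\frac{d'}{m^2\epsilon^2}\Big).$$

These answers are biased, and $\Phi$ may be nonlinear. We handle both issues by occasionally consulting more accurate copies.

> **Algorithm 3: DP-SCO with extrapolated gradients**
>
> **Input:** the dataset, the scale $G$, an extrapolator $(q,\Phi)$, a point $w^1\in\mathcal W$, and step sizes $\eta_t$.
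>
> 1. Let $\kappa=\lceil6\log_2n\rceil$ and $m=\lfloor n/(2\kappa)\rfloor$. Let $T=2^J$ be the largest power of two that is at most $m/\kappa$.
> 2. For $j=0,\dots,J$, start copy $j$ of Algorithm 2 on its own $2m$ records, with capacity $Q_j=\kappa T2^{-j}$.
> 3. For $t=1,\dots,T$:
>    - If some copy has used up its capacity, stop and return $w^1$.
>    - Draw $U_t$ uniformly from $(0,1)$. For each $j$ with $U_t\le2^{-j}$, send $h_t(x)=q(\nabla\ell(w^t,x)/G)$ to copy $j$, and set $Y_{t,j}=G\,\Phi(\text{answer})$.
>    - Set $\hat g_t=Y_{t,0}+\sum_{j=1}^J2^j\mathbf 1[U_t\le2^{-j}]\,(Y_{t,j}-Y_{t,j-1})$.
>    - Update $w^{t+1}=\Pi_{\mathcal W}(w^t-\eta_t\hat g_t)$.
> 4. Return $\frac1T\sum_{t=1}^Tw^t$.

**Theorem 4.** Algorithm 3 is $(\epsilon,\delta)$-DP. Suppose that Assumption 1 holds, that $\|\nabla L\|\le3G$, and that $(q,\Phi)$ is a $(\beta,\Lambda)$-extrapolator for $\nabla\ell(w,x)/G$ at every $w\in\mathcal W$. Put $\zeta=\beta+\Lambda\tau\sqrt{d'/d}$. With suitable step sizes, the excess risk is $\tilde O(G\Delta\zeta)$. If $L$ is $\alpha$-strongly convex, it is $\tilde O(G^2\zeta^2/\alpha)$.

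Privacy holds on all datasets, whether or not the tail assumption is true. The algorithm evaluates $\nabla\ell$ and $q$ at most $\tilde O(n^2)$ times. It also solves $\tilde O(n)$ box-constrained least squares problems and makes $\tilde O(n)$ calls to $\Phi$ and $\Pi_{\mathcal W}$.

## 6 Lower bounds

**Theorem 5.** Let $\zeta_*=(\tau+\omega(\tau))/\log\frac1\tau$ under Assumption 2, and $\zeta_*=\tau^{1-1/K}$ under Assumption 3. For every $(\epsilon,\delta)$-DP algorithm, there are instances with convex losses that satisfy Assumption 1 and the respective tail assumption, as follows.

1. On a ball of diameter $\Delta$, there is an instance with excess risk $\Omega(G\Delta\zeta_*)$.
2. On a ball of diameter $G/\alpha$, there is an $\alpha$-strongly convex instance with excess risk $\Omega(G^2\zeta_*^2/\alpha)$.

If $n\le d/\epsilon^2$, these instances also satisfy $\mathbb P(\sup_w\|\nabla\ell(w,x)\|>Gr)\le r^{-k}$ for all $r\ge1$.

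Theorems 1–5 together give our main result.

**Theorem 6 (Minimax rates).** Under Assumption 1, the minimax excess risk of $(\epsilon,\delta)$-DP algorithms is as follows. The worst case is taken over domains, losses and data laws.

| Tails | Convex | $\alpha$-strongly convex |
|---|---|---|
| Any tail model | $\tilde\Theta\big(G\Delta(\tau+\omega(\tau))\big)$ | $\tilde\Theta\big(G^2(\tau+\omega(\tau))^2/\alpha\big)$ |
| $\mathcal P_{k,K}$ | $\tilde\Theta\big(G\Delta\,\tau^{\gamma(k,K)}\big)$ | $\tilde\Theta\big(G^2\tau^{2\gamma(k,K)}/\alpha\big)$ |
| Assumption 3 | $\tilde\Theta\big(G\Delta\,\tau^{1-1/K}\big)$ | $\tilde\Theta\big(G^2\tau^{2-2/K}/\alpha\big)$ |

**Remark 2.** Consider regression with skewed Pareto noise of index $a>2$, in the regime $n\le d/\epsilon^2$. The general convex bound of Asi et al. (2024) needs at least of order $\frac{\sqrt d}\epsilon\chi^{-a/(a-1)}$ samples to guarantee excess risk $\chi$. By Proposition 1 and Theorem 6, $\tilde O(\frac{\sqrt d}\epsilon\chi^{-1-\eta})$ samples suffice for every fixed $\eta>0$. The same holds for $1<a\le2$, where the variance is infinite.

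## 7 Discussion

For power-law data, the cost of privacy is governed by how well the tail can be predicted from the bulk, and the number of finite moments can greatly overstate it. Several questions remain.

- Our models constrain only the bias curve. When $n\le d/\epsilon^2$, Theorem 5 shows that also imposing a tail bound of order $k$ does not change the rates. When $n>d/\epsilon^2$, a variance bound can improve them, and we have not found the joint optimum.
- The model $\mathcal P_{k,K}$ allows signed superpositions, which Student and shifted Pareto laws require. Positive mixtures may be easier in high dimension.
- Our bounds hold in expectation, and their constants grow rapidly with $N$ and $K$. We make no claim about practical performance, and adaptation to unknown $G$, $N$ and $K$ is open.

## A Omitted Proofs

Except in the proof of Proposition 1, we rescale so that $G=1$.

### Proof of Proposition 1

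Constants in this proof depend on $k,K,M$. Work conditionally, assume $v\neq0$, and put $z=r/\|v\|$ and $U=1+|u|$. Then
$$g-[g]_r=v\,\big((e-u-z)_+-(u-e-z)_+\big).$$
Let $H(y)=\mathbb E(e-y)_+$. Integrating (2) gives $H(y)=\sum_j\frac{c_j^+}{a_j-1}y^{1-a_j}+O(y^{1-K})$ for $y\ge1$. We claim that, for all $z>0$,
$$H(z+u)=\sum_j\ \sum_{0\le l\le K-a_j}\frac{c_j^+}{a_j-1}\binom{1-a_j}{l}u^lz^{1-a_j-l}+O(U^Kz^{1-K}). \tag{3}$$

If $z\ge2U$, apply Taylor's theorem to $(1+u/z)^{1-a_j}$. The remainder is $O((U/z)^{K-a_j})$, which gives (3). If $z<2U$, then $H(z+u)\le CU\le CU^Kz^{1-K}$. Each term of the sum is also $O(U^Kz^{1-K})$, because $a_j+l\le K$. So (3) holds in this case too. The same expansion holds for $(-e,-u)$.

Now multiply by $v$ and substitute $z=r/\|v\|$. Put $Y=U\|v\|$. The coefficient of $r^{1-a_j-l}$ has norm at most $C|c_j^\pm|Y^{a_j+l}\le C|c^\pm_j|(1+Y^K)$, and the remainder is $O(Y^Kr^{1-K})$. Taking expectations gives
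$$\Big\|B_g(r)-\int r^{1-a}\nu(da)\Big\|\le C_0r^{1-K},$$
where $\nu$ is a vector measure on $[k,K]$ of total variation at most $C_0$. If the $a_j$ are deterministic, $\nu$ is supported on the at most $N_0K$ points $a_j+l$. Since $B_{g/G}(r)=B_g(Gr)/G$, the choice $G=\max\{1,C_0\}^{1/k}$ works. ∎

### Proof of Proposition 2

Let $\tau_0=\frac{\sqrt d}{n\epsilon}\le1$. If $R\ge\tau_0^{-1/k}$, the noise has root mean square at least $R\tau_0\ge\tau_0^{1-1/k}$. Otherwise the bias is at least $\mathbb E(Z-\tau_0^{-1/k})_+=\tau_0^{1-1/k}/(k-1)$. ∎

### Proof of Theorem 1

Let $\pi=(\pi_r)_{r\ge1}$ range over finitely supported real weights with sum $1$. Define
$$\Gamma(b,\pi)=\sum_r\pi_rb(r)+\tau\sum_r|\pi_r|r.$$
By Tychonoff's theorem, the convex set $\mathcal B$ is compact under pointwise convergence. The function $\Gamma$ is continuous and affine in $b$, and convex in $\pi$. Under these conditions, the minimax theorem of Fan (1953) gives $\inf_\pi\max_b\Gamma=\max_b\inf_\pi\Gamma$.

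Fix $b$, and let $\delta_r$ denote a unit mass at $r$. If $|b(r)-b(1)|>\tau(r+1)$ for some $r$, then $\pi=\delta_1\pm t(\delta_r-\delta_1)$ with a suitable sign and $t\to\infty$ gives $\inf_\pi\Gamma=-\infty$. Otherwise $b/2$ is admissible in the definition of $\omega(\tau)$, so $\Gamma(b,\delta_1)\le2\omega(\tau)+\tau$. Hence some $\pi$ has $\max_b\Gamma(b,\pi)\le2\omega(\tau)+2\tau$.

Take $\Lambda=\sum_r|\pi_r|r$, $q(g)=\sum_r\pi_r[g]_r/\Lambda$ and $\Phi(y)=\Lambda y$. Then $\mathbb Eg-\Lambda\,\mathbb Eq(g)=\sum_r\pi_rB_g(r)$. By Assumption 2, its norm is at most $\beta:=\max_b\sum_r\pi_rb(r)$. ∎

### Proof of Theorem 2

Let $z_j=3^{(1-a_j)/(k-1)}\in(0,1/3]$. By Assumption 3, $y_i=\mathbb Eg-s_i+e_i$, where
$$s_i=\sum_jc_jr_0^{1-a_j}z_j^{\,i},\qquad\|e_i\|\le\eta:=r_0^{1-K}+R\,\|y-\mathbb Eq(g)\|.$$
Define $p$ by $\sum_{i=0}^Np_iz^i=\prod_j\frac{z-z_j}{1-z_j}$. Then $\sum_ip_i=1$ and $\|p\|_1\le\prod_j\frac{1+z_j}{1-z_j}\le2^N$. Also $\sum_ip_is_{i+l}=0$ for every $l\ge0$. So $p$ is feasible in step 1, with objective value at most $2^{N+1}\eta$.

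Let $\pi$ be the minimizer, and put $E_l=\sum_i\pi_is_{i+l}$. Since the objective value of $\pi$ is also at most $2^{N+1}\eta$, we have $\|E_l-E_0\|\le2^{N+2}\eta$ for $l\le N$. Moreover, $\sum_lp_lE_l=\sum_i\pi_i\sum_lp_ls_{i+l}=0$. Therefore
$$\|E_0\|=\Big\|\sum_lp_l(E_0-E_l)\Big\|\le4^{N+1}\eta .$$
It follows that $\|\Phi(y)-\mathbb Eg\|\le\|E_0\|+2^N\eta\le5\cdot4^N\eta$. Finally, $r_0^{1-K}=\tau^{1-1/K}$ and $R\tau\le C\tau^{1-1/K}$. ∎

### Proof of Theorem 3

**Step 1: a conformal map.** Put $\lambda=\log\frac1\tau$ and
$$X(s)=\frac{\sin(\pi s/2K)}{\sin(\pi k/2K)},\qquad A(s)=\frac2\pi\arccos X(s).$$
The principal branch of $\arccos x$ is analytic off $(-\infty,-1]\cup[1,\infty)$, with real part in $(0,\pi)$. That real part is at most $\pi/2$ when $\operatorname{Re}x\ge0$, and equals $\pi/2$ when $\operatorname{Re}x=0$. On $[1,\infty)$, the two boundary values are $\pm i\operatorname{arccosh}x$. From $\sin(a+ib)=\sin a\cosh b+i\cos a\sinh b$ we obtain the following facts.

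- For $|\operatorname{Re}s|<K$, $\operatorname{Im}X(s)$ has the sign of $\operatorname{Im}s$. So $A$ is analytic on this strip, apart from the real points with $|s|\ge k$.
- $A(1)=\gamma$, and $\operatorname{Re}A=1$ on the imaginary axis.
- $\operatorname{Re}X\ge0$ for $0\le\operatorname{Re}s\le2K$.
- $X$ is real and at least $1$ on $[k,K]$ and on the line $\operatorname{Re}s=K$.

We write $\int_{(\sigma)}$ for the upward integral over the line $\operatorname{Re}s=\sigma$. The factor $e^{(s-1)^2}$ below decays like a Gaussian on vertical lines, which justifies all contour shifts.

**Step 2: the weights.** Since $\cosh$ is even, $\cosh(\frac{2\lambda}\pi\arccos x)$ extends continuously across $[1,\infty)$. By Morera's theorem, it is analytic off $(-\infty,-1]$. Hence
$$W(s)=e^{(s-1)^2}\,\frac{\cosh(\lambda A(s))}{\cosh(\lambda\gamma)} \tag{4}$$
is analytic on $-1\le\operatorname{Re}s\le K+1$. It satisfies $W(1)=1$, and $|W(a)|\le C\tau^\gamma$ for $a\in[k,K]$. Define the real function
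$$\varphi(t)=\frac1{2\pi i}\int_{(\sigma)}W(s)\,e^{(s-1)t}\,ds, \tag{5}$$
which does not depend on $\sigma\in[-1,K+1]$. Using $|\cosh z|\le e^{|\operatorname{Re}z|}$ and Step 1,
$$|\varphi(t)|\le C\tau^\gamma M_\sigma e^{(\sigma-1)t}.$$
Here we may take $M_{-1}=\tau^{-2}$, $M_K=1$, and $M_\sigma=\tau^{-1}$ for any $\sigma\in[0,K+1]$. Fourier inversion then gives $\int\varphi(t)e^{(1-a)t}dt=W(a)$ for $-1<a<K+1$. In particular, $\int\varphi=1$.

Apply the bound with $\sigma=1,0,-1$ on $t<0$, $0\le t\le\lambda$ and $t>\lambda$, respectively. Apply it again with $\sigma=K+1,K,K-1$ on $t<-\lambda$, $|t|\le\lambda$ and $t>\lambda$. This yields
$$\int|\varphi(t)|e^t\,dt\le C\lambda\tau^{\gamma-1},\qquad\int|\varphi(t)|e^{(1-K)t}\,dt\le C\lambda\tau^\gamma. \tag{6}$$

**Step 3: the upper bound.** Take $b\in\mathcal P_{k,K}$ with measure $\nu$, and any $1$-Lipschitz extension of $b$ to $(0,\infty)$. On $(0,1)$ we have $|b|\le3$ and $r^{1-a}\le r^{1-K}$ for $a\le K$. Hence $|b(r)-\int r^{1-a}\nu(da)|\le4r^{1-K}$ for all $r>0$. By (6),
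$$\Big|\int\varphi(t)b(e^t)\,dt\Big|\le\Big|\int W(a)\,\nu(da)\Big|+C\lambda\tau^\gamma\le C\lambda\tau^\gamma. \tag{7}$$
Set $\Lambda=\max\{1,\int|\varphi|e^tdt\}$, $q(g)=\Lambda^{-1}\int\varphi(t)[g]_{e^t}\,dt$ and $\Phi(y)=\Lambda y$. The bias of this extrapolator is $\int\varphi(t)B_g(e^t)\,dt$. So (6) and (7) give $\beta+\Lambda\tau\le C\lambda\tau^\gamma$.

If $b$ is admissible in the definition of $\omega(\tau)$, extend it by the constant $b(1)$. Then $|b(1)-\int\varphi(t)b(e^t)dt|\le\tau\Lambda$. Together with (7), this gives $\omega(\tau)\le C\lambda\tau^\gamma$.

**Step 4: the lower bound.** Let $F(s)=e^{(s-1)^2}e^{-\lambda A(s)}$. For $1<\sigma<k$, define the real function
$$b(r)=\frac1{2\pi i}\int_{(\sigma)}F(s)\,\frac{r^{1-s}}{s-1}\,ds .$$
Move the contour to the imaginary axis, where $|e^{-\lambda A}|=\tau$. The pole at $s=1$ contributes $F(1)=\tau^\gamma$. Estimating the remaining integral and its derivative in $r$ gives
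$$|b(r)-\tau^\gamma|\le C\tau r,\qquad|b'(r)|\le C\tau. \tag{8}$$

Next apply Cauchy's theorem in each of the half-strips $\{\sigma<\operatorname{Re}s<K,\ \pm\operatorname{Im}s>0\}$. In each one, $A$ extends continuously to the boundary and $|e^{-\lambda A}|\le1$. The two integrals over $[\sigma,k]$ cancel, and the line $\operatorname{Re}s=K$ contributes $O(r^{1-K})$. Therefore
$$b(r)=\int_k^Kr^{1-a}\,\frac{F(a+i0)-F(a-i0)}{2\pi i\,(a-1)}\,da+O(r^{1-K}).$$
The density in this integral is real and bounded by $C$. Together with (8), this shows that for a large constant $C'$, the function $b/C'$ lies in $\mathcal P_{k,K}$ and is admissible for $\omega(\tau)$. Hence $\omega(\tau)\ge\tau^\gamma/C'-\tau$. ∎

### Proof of Lemma 1

**Step 1: stability of the projection.** Let $Z_0,I,I'$ be compact convex sets. Let $y=z+a$ and $y'=z'+a'$ be the projections of one point $u$ onto $Z_0+I$ and $Z_0+I'$, where $z,z'\in Z_0$, $a\in I$ and $a'\in I'$. Optimality gives $\langle u-y,z'-z\rangle\le0$ and $\langle u-y',z-z'\rangle\le0$. Adding these yields $\langle y'-y,z'-z\rangle\le0$. Thus $\|y'-y\|^2\le\langle y'-y,a'-a\rangle$, and so
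$$\|y'-y\|\le\|a'-a\|. \tag{9}$$

**Step 2: privacy.** We use three facts about zero-concentrated DP (zCDP) from Bun and Steinke (2016). A Gaussian mechanism with sensitivity $\Delta_2$ and variance $\sigma^2$ is $\Delta_2^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Regard the vectors $u$ as released too, and condition each release on the earlier ones. A batch record affects one $u$, with sensitivity $2/s$. By (9), a reference record affects at most $Q$ answers, each with sensitivity $2e^\epsilon/m$. In both cases the total is at most $\rho$, which implies $(\epsilon,\delta)$-DP.

**Step 3: the population mean is close to $Z$.** Let $\mu=\mathbb E_{x\sim\mathcal D}h(x)$, $\bar\mu=\Pi_Z\mu$ and $v=\mu-\bar\mu$. Put $\phi(t)=e^\epsilon t_+-e^{-\epsilon}t_-$. Then
$$\|v\|^2=\langle v,\mu\rangle-\max_{z\in Z}\langle v,z\rangle=\frac1m\sum_i\big(\langle v,\mu\rangle-\phi(\langle v,h(x_i)\rangle)\big).$$
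Define $v_i$ in the same way as $v$, for the same query $h$, but with the $i$-th summand removed from $Z$. Then $\|v_i\|\le2$, and $\|v-v_i\|\le e^\epsilon/m$ by (9). Replacing $v$ by $v_i$ therefore changes the $i$-th term by at most $11/m$.

Condition on all records except $x_i$. The function $f=\langle v_i,h(\cdot)\rangle$ is then a post-processing of the earlier answers, so it is DP in $x_i$. Also $|f|\le2$. Let $x'$ be an independent copy of $x_i$. Comparing the runs on $x_i$ and on $x'$ gives
$$\mathbb Ef(x')_+\le e^\epsilon\,\mathbb Ef(x_i)_++2\delta,\qquad\mathbb Ef(x')_-\ge e^{-\epsilon}\,\mathbb Ef(x_i)_--2\delta.$$
Hence $\mathbb E\langle v_i,\mu\rangle=\mathbb Ef(x')\le\mathbb E\phi(f(x_i))+4\delta$. We conclude that $\mathbb E\|v\|^2\le11/m+4\delta\le15/m$.

**Step 4: the projection removes the noise.** Write $u=\mu+\xi_0+\xi_1$, where $\xi_0$ is the sampling error and $\xi_1$ is the Gaussian noise. The batch is independent of $h$, so $\mathbb E\|\xi_0\|^2\le1/s$. Let $y^\circ=\Pi_Zu$. Projections satisfy $\|y^\circ-\bar\mu\|^2\le\langle u-\mu,y^\circ-\bar\mu\rangle$. Therefore
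$$\|y^\circ-\bar\mu\|^2\le\|\xi_0\|^2+2\langle\xi_1,y^\circ-\bar\mu\rangle.$$
The noise $\xi_1$ is centered and independent of $h$ and the reference sample. So, in the expectation of the last term, we may replace $\bar\mu$ by $\frac1m\sum_ih(x_i)$. This gives
$$\mathbb E\langle\xi_1,y^\circ-\bar\mu\rangle\le\frac{e^\epsilon-1}m\sum_i\mathbb E|\langle\xi_1,h(x_i)\rangle|\le2\epsilon\sigma_1\le\frac{9\sqrt{\log(1/\delta)}}s .$$
Finally, $\mathbb E\|y-\mu\|^2\le2\mathbb E\|y^\circ-\bar\mu\|^2+2\mathbb E\|v\|^2+d'\sigma_2^2$, and $s\ge m/(2Q)$. ∎

### Proof of Theorem 4

We may assume $m\ge\kappa$. Otherwise $n$ is bounded by an absolute constant, and returning $w^1$ satisfies the bounds. Since $J+1\le\kappa$, the copies use at most $n$ records. Conditionally on the $U_t$, the order of calls is fixed, so privacy follows from Lemma 1.

The number of $t\le T$ with $U_t\le2^{-j}$ is binomial with mean $T2^{-j}\ge1$. By the Chernoff bound, it reaches $Q_j$ with probability at most $2^{-Q_j}\le n^{-6}$. The excess risk of any point is at most $3\Delta$, and at most $9/(2\alpha)$ in the strongly convex case. So early stopping contributes a negligible amount. For the analysis, we continue a stopped run with $Y_{t,j}=\nabla L(w^t)$.

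Before stopping, define $Y_{t,j}$ for every $j$ from the answer that copy $j$ would give if it were called. These vectors are independent of $U_t$. Condition on $U_1,\dots,U_{t-1}$, and apply Lemma 1 to the earlier calls followed by this one. With Definition 6 and $T2^{-j}\ge1$, we obtain
$$\|Y_{t,j}-\nabla L(w^t)\|_{L^2}\le\bar\zeta\sqrt{T2^{-j}},\qquad\bar\zeta=C\kappa^{3/2}\sqrt{\log(1/\delta)}\;\zeta.$$
Averaging $\hat g_t$ over $U_t$ telescopes to $Y_{t,J}$, whose $L^2$ error is at most $\bar\zeta$. The $j$-th correction in $\hat g_t$ has $L^2$ norm $2^{j/2}\|Y_{t,j}-Y_{t,j-1}\|_{L^2}\le3\bar\zeta\sqrt T$. Hence
$$\|\hat g_t\|_{L^2}\le V:=3+3\kappa\bar\zeta\sqrt T.$$
Since $T^{-1/2}=\tilde O(\tau)$ and $\zeta\ge\tau$, we have $V/\sqrt T=\tilde O(\zeta)$.

Let $w^*$ minimize $L$, and put $D_t=\mathbb E\|w^t-w^*\|^2$. Take $\alpha=0$ in the convex case. Expanding $\|w^t-\eta_t\hat g_t-w^*\|^2$ gives
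$$\mathbb EL(w^t)-L(w^*)\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_tV^2}2+\bar\zeta\sqrt{D_t}-\frac\alpha2D_t .$$

In the convex case, take $\eta_t=\Delta/(V\sqrt T)$. Averaging over $t$ bounds the excess risk by $\Delta V/\sqrt T+\bar\zeta\Delta$.

In the strongly convex case, use $\bar\zeta\sqrt{D_t}\le\bar\zeta^2/\alpha+\alpha D_t/4$ and take $\eta_t=2/(\alpha t)$. The terms in $D_t$ telescope, and the excess risk is at most $\frac{V^2(1+\log T)}{\alpha T}+\frac{\bar\zeta^2}\alpha$. ∎

### Proof of Theorem 5

We start from the standard lower bound for bounded data, in a form where the mean is small.

**Lemma 2.** There is $p\in[\tau/24,\tau]$ with the following property. For every $(\epsilon,\delta)$-DP algorithm whose output $\hat w$ lies in the unit ball, there is a law of $z$ with $\|z\|\in\{0,1\}$ and $\|\mathbb Ez\|\le p$ such that $\mathbb E[\|\mathbb Ez\|-\langle\mathbb Ez,\hat w\rangle]\ge p/4$. If $n\le d/\epsilon^2$, then also $\mathbb P(z\ne0)=p$.

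*Proof.* First suppose $n\le d/\epsilon^2$, and let $p=\frac{\sqrt d}{12n\epsilon}$. Draw $v$ uniformly from $[-1,1]^d$. Given $v$, let $z_i=\iota_i\theta_i/\sqrt d$, where $\iota_i\sim\mathrm{Bernoulli}(p)$ and $\theta_i\in\{\pm1\}^d$ has independent coordinates and mean $v$.

Put $m_j(v)=\mathbb E[\hat w_j\mid v]$. Differentiating the likelihood gives
$$(1-v_j^2)\,\partial_jm_j(v)=\sum_i\mathbb E[\hat w_j\iota_i(\theta_{ij}-v_j)\mid v].$$
Integrating by parts in $v_j$ and summing over $j$ gives $2\mathbb E\langle\hat w,v\rangle=\sum_i\mathbb E[\iota_i\langle\hat w,\theta_i-v\rangle]$.

Let $\hat w'$ be the output when $z_i$ is replaced by $0$. Then $\langle\hat w',\theta_i-v\rangle$ has mean zero and second moment at most $1$. Both it and $\langle\hat w,\theta_i-v\rangle$ are bounded by $2\sqrt d$. Applying privacy to the positive and negative parts shows that the $i$-th term is at most $p(2\epsilon+4\sqrt d\,\delta)$. Therefore
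$$\mathbb E\langle\hat w,v\rangle/\sqrt d\le\tfrac1{12}+2p\le\tfrac14.$$
On the other hand, $\mathbb E\|v\|/\sqrt d\ge\mathbb E\|v\|_1/d=\frac12$. Since $\mathbb E[z\mid v]=pv/\sqrt d$, some $v$ satisfies the claim.

Now suppose $n>d/\epsilon^2$, and let $p=\frac1{4\sqrt n}$. Let $z\in\{\pm\mathbf e_1\}$ have mean $sp\,\mathbf e_1$, where $s$ is a uniform sign. The KL divergence between the two sample laws is at most $3np^2$. By Pinsker's inequality, their total variation distance is below $1/3$. Hence $\mathbb E[s\hat w_1]\le1/3$, and the claim follows. ∎

Next we construct an independent multiplier that magnifies the mean of $z$ while keeping the bias curve in the model. For a signed measure $f$ on $[1,\infty)$, write
$$B_f(r)=\int(y-r)_+\,f(dy),\qquad\mu_f=\int y\,f(dy).$$

**Lemma 3.** There is a signed measure $f$ of total variation at most $p$ such that $c\,\zeta_*\le\mu_f\le1$ and $|f|((r,\infty))\le r^{-k}$ for $r\ge1$. It satisfies $B_f\in\mathcal B$ in the case of Assumption 2, and $|B_f(r)|\le r^{1-K}$ in the case of Assumption 3.

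*Proof.* For Assumption 3, take $f=p\,\delta_R$ with $R=p^{-1/K}$. Then $\mu_f=p^{1-1/K}$ and $0\le B_f(r)\le R^{1-K}\mathbf 1[r<R]\le r^{1-K}$. Also $|f|((r,\infty))\le r^{-K}$.

For Assumption 2, let $C_1$ be a large absolute constant. If $\omega(\tau)\le C_1\tau$, take $f=p\,\delta_1$, for which $B_f=0$. Otherwise, by compactness, choose an admissible $b$ with $b(1)=\omega(\tau)$. Fix a smooth probability density $\chi$ supported in $[1,2]$, and let
$$\tilde b(r)=\int\chi(s)\,\frac{b(sr)}s\,ds=\int\chi(y/r)\,b(y)\,\frac{dy}y .$$
By properties 1 and 2 of a tail model, $\tilde b\in\mathcal B$.

In the second integral, derivatives in $r$ fall on $\chi$. Subtracting $b(1)$ from $b$ changes $\tilde b$ only by a constant. Using both $|b(y)-b(1)|\le\tau y$ and $|b(y)|\le2y^{1-k}$, we obtain
$$\tilde b(1)\ge\tfrac12\omega(\tau)-\tau,\qquad|\tilde b^{(l)}(r)|\le Cr^{-l}\min\{\tau r,\,r^{1-k}\}\quad(l=1,2).$$
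Let $f_0=\tilde b''(y)\,dy$. Its total variation is at most $C\tau\log\frac1\tau$, and $|f_0|((r,\infty))\le Cr^{-k}$. Integration by parts gives $B_{f_0}=\tilde b$ and $\mu_{f_0}=\tilde b(1)-\tilde b'(1)\in[\omega(\tau)/4,\,C]$. Take $f=c_0f_0/\log\frac1\tau$ for a small absolute constant $c_0$. ∎

We now prove the theorem. Write $f=f^+-f^-$. Let $V$ be independent of $z$, equal to $y$ with probability $f^+(dy)/p$, to $-y$ with probability $f^-(dy)/p$, and to $0$ otherwise. Since $\|z\|\in\{0,1\}$,
$$\mathbb E[Vz]=\frac{\mu_f}p\,\mathbb Ez,\qquad B_{Vz}(r)=\frac{B_f(r)}p\,\mathbb Ez .$$
Because $\|\mathbb Ez\|\le p$, the vector $-Vz$ satisfies the relevant tail assumption. If $n\le d/\epsilon^2$, then $\mathbb P(\|Vz\|>r)=|f|((r,\infty))\le r^{-k}$ for $r\ge1$. An algorithm that receives $z_1,\dots,z_n$ can draw $V_1,\dots,V_n$ itself without affecting privacy. So Lemma 2 also applies to algorithms that receive the pairs $(V_i,z_i)$.

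*Convex case.* Take $\ell=-V\langle z,w\rangle$ on the ball of radius $\Delta/2$. Applying Lemma 2 to $2\hat w/\Delta$ shows that the excess risk is at least $\Delta\mu_f/8$.

*Strongly convex case.* Use the ball of radius $1/(2\alpha)$, and attach an independent fair coin to each record. According to the coin, the loss is either $\alpha\|w\|^2$ or $-V\langle z,w\rangle$. The gradient of the first loss has norm at most $1$, so the tail conditions still hold.

The risk is $L(w)=\frac\alpha2\|w\|^2-\langle h,w\rangle$ with $h=\frac{\mu_f}{2p}\mathbb Ez$. Its minimizer $h/\alpha$ is feasible, so the excess risk equals $\mathbb E\|\alpha\hat w-h\|^2/(2\alpha)$. Let $\hat u=\hat w/\|\hat w\|$, or any unit vector if $\hat w=0$. Then $\|h\|-\langle h,\hat u\rangle\le2\|\alpha\hat w-h\|$. Applying Lemma 2 to $\hat u$ gives $\mathbb E\|\alpha\hat w-h\|\ge\mu_f/16$. The excess risk is therefore at least $\mu_f^2/(512\alpha)$. ∎
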